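# BARRIER-FREE GLOBAL OPTIMIZATION VIA VOLUMETRIC RESISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Softmin dynamics couples particles through their objective values so that global search does not pay for the height of barriers, but a lower barrier does not by itself bound the time needed to find a minimum. We give a swarm method with such a bound for every measurable objective and every reversible proposal. It reaches a target of volume $2^{-m}$ within $\widetilde O(m^5\mathcal R^2)$ evaluations, where the *volumetric resistance* $\mathcal R$ depends on the objective only through the ordering of its values. The method only compares values. It needs no temperature, energy grid or mixing assumption, and neither barrier heights nor trap depths enter the bound. For $b$-bit values the cost is $\widetilde O(m^4b\mathcal R)$, while no Metropolized Softmin swarm, however tuned, carries particles to the target in equilibrium more often than once per $\mathcal R/4$ evaluations. We also prove a converse against all local algorithms. An objective on the hypercube can be optimized in polynomial time, robustly to decoy states and to stirring among states of similar rank, if and only if its resistance is polynomial. Without this robustness requirement, some landscapes of large resistance are easy by other means.

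## 1 INTRODUCTION

The classical guarantees for noisy local search are exponential in the depth of the deepest spurious well (Hajek, 1988). Softmin dynamics (Agazzi et al., 2025; Anonymous, 2026) attacks this dependence by letting particles interact through their values, so that some descend and others ascend. Anonymous (2026, Theorem 3.4) bounds the resulting quasipotential between two adjacent wells uniformly in the height of the barrier. That bound concerns one crossing at vanishing noise. It leaves open the question behind the method: can interaction through values give a running time that is independent of barrier heights and useful in high dimension, and what then determines the cost?

We show that it can, and that the cost is an electrical resistance. A *landscape* consists of a probability space $(\Omega,\nu)$, a measurable objective $f:\Omega\to\mathbb R$, a proposal kernel $P$ for which $Q(\mathrm dx,\mathrm dy)=\nu(\mathrm dx)P(x,\mathrm dy)$ is symmetric, and a measurable target $B$. Typically $B=\{f\le\inf f+\varepsilon\}$. We can sample from $\nu$ and from $P(x,\cdot)$, but need not be able to recognize $B$. For an integer $m\ge1$, define the *tail volume*

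$$V(x)=2^{-m}\vee\min\big(\nu\{f\le f(x)\},\ \nu\{f\ge f(x)\}\big)\quad(x\notin B),\qquad V=2^{-m}\ \text{ on }B.\tag{1}$$

The *volumetric resistance* $\mathcal R$ is given by

$$\frac1{\mathcal R}=\inf_{h}\left\{\int(1-h)^2\,\mathrm d\nu+\frac12\int\frac{(h(x)-h(y))^2}{V(x)\vee V(y)}\,Q(\mathrm dx,\mathrm dy)\right\},\tag{2}$$

where $h$ ranges over bounded measurable functions that vanish on $B$. This is the effective resistance between a random start and the target when each move is measured against the volume of its own tail, rather than of the whole space. Always $1\le\mathcal R\le1/\nu(B)$, and $\mathcal R$ is unchanged when $f$ is composed with a strictly increasing function. Any $m$ is allowed. The natural choice is $m\approx\log_2(1/\nu(B))$, which is at most $d$ on $\{0,1\}^d$.

**Contributions.**

- **A running time free of barrier heights.** A swarm that only compares values reaches $B$ within $\widetilde O(m^5\mathcal R^2)$ evaluations on every landscape. For $b$-bit values, $\widetilde O(m^4b\mathcal R)$ evaluations suffice (Theorem 3.3).
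- **No mixing assumption.** One good route to the target is enough. It may cross passes of any height and occupy only an inverse polynomial fraction of each sublevel set, and the remainder may consist of arbitrarily deep traps (Propositions 4.1 and 4.2).
- **Resistance is the obstruction.** It limits the equilibrium passage rate of every Metropolized Softmin swarm (Proposition 4.4). On the hypercube it determines, up to a polynomial, the robust complexity of each individual objective among all local algorithms (Theorem 4.6 and Corollary 4.7).

Appendix A contains the proofs.

### 1.1 Related work

**Annealing and Langevin methods.** Recent work bounds for restarted Langevin dynamics still involve the dominant barrier (Kontoyiannis & Meyn, 2026). Increasing transformations of the energy can improve on annealing (Catoni, 1998), once a suitable one has been chosen. Zhang et al. (2017) bound hitting times without global mixing, assuming that every subset of a region avoiding the target has a large boundary under one Gibbs measure. In (2), a trap may have no boundary at all.

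**Rank-weighted ensembles.** The closest predecessor is the $1/k$ ensemble of Hesselbo & Stinchcombe (1995), which weights a state by the reciprocal of its rank. They observed that it is invariant under reparametrization and dominates every monotone ensemble up to a logarithmic factor. Our weight $1/V$ is its two-sided version, with the upper tail suggested by the ascending particles of Softmin. Diffusive nested sampling (Brewer et al., 2011) uses similar weights, and Trebst et al. (2004) tune weights for round trips. All these methods estimate volumes or weights from runs that are presumed to equilibrate. Our contribution is to obtain the performance of the ideal weights when the volumes are unknown and no run need equilibrate.

**Polynomial guarantees for multimodal problems.** Pure adaptive search (Zabinsky & Smith, 1992) assumes exact samples from sublevel sets. Go-with-the-winners algorithms (Aldous & Vazirani, 1994; Dimitriou & Impagliazzo, 1996) descend through a given sequence of levels, under expansion assumptions when the levels are graphs. Results for tempering (Woodard et al., 2009; Ge et al., 2018) and umbrella sampling (Lee et al., 2026) assume mixing within modes or fibers, and use a ladder or grid matched to the scale of the problem. We know of no earlier general bound that dispenses with both mixing and scale.

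**Online learning.** Our update adapts Winnow (Littlestone, 1988), adding candidates as they are observed in the manner of Blum (1992). Thresholds on the real line have no finite mistake bound in general. We obtain one by charging mistakes to volume (Lemma 3.1).

## 2 SWARM DYNAMICS FROM COMPARISONS

A *weight* is a measurable function $w:\Omega\to[1,2^m]$. Put

$$\mathcal E_w(h)=\frac12\int\big(w(x)\wedge w(y)\big)(h(x)-h(y))^2\,Q(\mathrm dx,\mathrm dy),\qquad \mathcal D_w(h)=\int(1-h)^2\,\mathrm d\nu+\mathcal E_w(h),$$

so that (2) is the infimum of $\mathcal D_{1/V}$.

### 2.1 A single particle

A *$w$-particle* is born at $x\sim\nu$. At each step it tosses a fair coin. On heads it dies with probability $1/w(x)$. On tails it proposes $y\sim P(x,\cdot)$ and moves there with probability $1\wedge(w(y)/w(x))$. It *sees* its birthplace and all its proposals. The next lemma is the classical correspondence between walks and networks (Doyle & Snell, 1984) in the form we need.

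**Lemma 2.1** (Success and occupation)**.** *Let $C\subseteq\Omega$ be measurable, and let $w^C$ equal $2^m$ on $C$ and $w$ elsewhere.*

1. *Among bounded functions vanishing on $C$, the functional $\mathcal D_{w^C}$ has a minimizer $h$ with values in $[0,1]$, and*
$$\mathbb P(\text{a }w\text{-particle sees }C)=\int(1-h)\,\mathrm d\nu=\mathcal D_{w^C}(h).$$
2. *The expected number of steps started in a set $W$ while $C$ is still unseen is at most $2\int_Ww\,\mathrm d\nu$.*

A particle with weight $1/V$ therefore succeeds with probability $1/\mathcal R$. The difficulty is that $V$ is unknown, and much of the volume that defines it may be unreachable. Where a guessed weight is too small the particle is blocked. Where it is too large the particle can be absorbed for an exponentially long time.

### 2.2 The swarm

The swarm corrects both errors between rounds. It keeps $k=2m$ *gates* $a=(j,\pm)$, $1\le j\le m$, with height $c_a=2^j$ and score $f_a=\pm f$. Gates with a plus sign favor descent, and those with a minus sign favor ascent.

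Gate $a$ holds a finitely supported measure $\mu_a$ on $\mathbb R$. A value $e$ is *open* for $a$ if $\mu_a([e,\infty))\ge1$, and *closed* otherwise. Every value below an open value is open, and the closed values have total mass less than $1$. The gates define the weight

$$w(x)=\max\big(\{1\}\cup\{c_a: f_a(x)\text{ is open for }a\}\big).\tag{3}$$

**Algorithm 1.** Given $m$ and a bound $R\ge\mathcal R$, set

$$n=\lceil4R\ln(40k)\rceil,\qquad T=80k(k+1)n,$$

and start with every $\mu_a=0$. In each round, launch $n$ independent $w$-particles with $w$ given by (3). Step the living particles in turn until all have died or $T$ steps have been taken in total. Then update the gates as follows.

- **Extinction** (all have died). For every gate $a$, double $\mu_a$ on its closed values. Then add mass $1/(2T)$ at $f_a(y)$ for each state $y$ seen in the round.
- **Overflow** (some particle is alive). Let $x$ be the starting position of a uniformly chosen step of the round. If $w(x)>1$, take a gate $a$ attaining the maximum in (3) and halve $\mu_a$ on $[f_a(x),\infty)$.

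The output is the best state seen.

A round uses at most $n+T\le2T$ evaluations of $f$. The values are only ever compared with one another, and the bookkeeping takes time polynomial in the number of steps.

## 3 BARRIER-FREE HITTING TIMES

The following notions are used only in the analysis. A value $e$ is *safe* for gate $a$ if $c_a\,\nu\{f_a\le e\}\le1$. Every value below a safe value is safe, so continuity of measure gives

$$\nu\{x:f_a(x)\text{ is safe for }a\}\le1/c_a.\tag{4}$$

We attach to each gate a *record* $e_a$, which is either a safe value or $-\infty$. A safe value $e$ is *fresh* for $a$ if

$$c_a\,\nu\{e_a<f_a\le e\}>\delta,\qquad\delta:=\frac1{4kR}.\tag{5}$$

A state $x$ is fresh if $f_a(x)$ is fresh for some gate $a$.

**Lemma 3.1** (Extinctions are informative)**.** *If every finite record is open for its gate, then a $w$-particle sees $B$ or a fresh state with probability at least $1/(4R)$.*

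Call an overflow *wrong* if the chosen position $x$ has $w(x)=1$, or if $f_a(x)$ is safe for the chosen gate.

**Lemma 3.2** (Overflows are rarely wrong)**.** *Given the past, the probability that a round does not see $B$ and ends in a wrong overflow is at most $1/(40k)$.*

**Theorem 3.3** (Barrier-free global search)**.** *On every landscape, and for every $m\ge1$ and finite $R\ge\mathcal R$, the following hold.*

1. ***(Arbitrary real values.)*** *With probability at least $1/2$, Algorithm 1 sees $B$ within $\lceil40k^3R\log_2(8T)\rceil$ rounds, hence within*
$$O\big(m^5R^2\log^2(2mR)\big)\quad\text{evaluations}.$$
2. ***(Values with $b$ bits.)*** *Suppose $f$ takes values in a known set of size $2^b$, $b\ge1$. Start each $\mu_a$ at the uniform probability measure on the possible values of $f_a$. With probability at least $1/2$, Algorithm 1 sees $B$ within $10k^2(b+2)$ rounds, hence within*
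$$O\big(m^4\,b\,R\log(2m)\big)\quad\text{evaluations}.$$

*The implied constants are absolute.*

The proof does not show that $w$ approaches $1/V$. It bounds how often the swarm can be corrected. Each fresh record uses up part of a gate's safe volume, each closed record is doubled until it opens, and overflows can only remove mass that was added earlier.

*Remark* 3.4 (Parameters and gradients). Trying $R=1,2,4,\dots$, each for the stated number of rounds, gives the same bounds with $\mathcal R$ in place of $R$. Independent repetitions reduce the failure probability geometrically. Gradients can be used through the inputs: $P$ may be a Metropolis-adjusted Langevin kernel for $\nu$, and $f$ may be the value reached by local descent.

## 4 THE RESISTANCE OF A LANDSCAPE

### 4.1 Traps and corridors

A single deep trap can destroy a spectral gap. It affects the resistance only through its volume.

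**Proposition 4.1** (Arbitrary traps)**.** *Suppose $\Omega_0\subseteq\Omega$ contains at least a fraction $\theta>0$ of every sublevel and superlevel set of $f$. Let $\mathcal R_0$ be the resistance of the landscape on $\Omega_0$ in which $\nu$ is conditioned on $\Omega_0$, proposals leaving $\Omega_0$ are rejected, and the target is $B\cap\Omega_0$. Then $\mathcal R\le\mathcal R_0/\theta$.*

For a geometric criterion, let $\Omega=[0,1]^d$ with Lebesgue measure. Let $P$ propose $x+Z-Z'$, staying at $x$ if that point leaves the cube. Here $Z,Z'$ are independent with density $\varphi(z)=\prod_i\eta^{-1}\cos^2(\pi z_i/(2\eta))$ on $[-\eta,\eta]^d$.

**Proposition 4.2** (One corridor suffices)**.** *Let $K_0,\dots,K_r$ be convex bodies with $K_r\subseteq B$ and $K_i^+:=K_i+[-2\eta,2\eta]^d\subseteq\Omega$. Put $v_i=2^{-m}\vee\nu\{f\le\sup_{K_i^+}f\}$. If*

$$\nu(K_0)\ge\theta,\qquad\nu(K_{i-1}\cap K_i)\ge\theta\,(v_{i-1}\vee v_i)\quad(1\le i\le r),$$

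*then $\mathcal R\le(2r+3)^2(1+d/\eta^2)/\theta$.*

The swarm then succeeds in time polynomial in $d$, $m$, $r$, $1/\eta$ and $1/\theta$, although $B$ may be exponentially small. The levels $\sup_{K_i^+}f$ need not decrease with $i$, so the corridor may enter a well and leave it over a pass of any height.

*Remark* 4.3 (Ascent can be essential). On $\{0,1\}^d$ with the uniform measure, single-bit flips and $m=d$, let $f$ count the ones, except that $f=-1$ at the target $(1,\dots,1)$. For $d/2\le i<d$, let $\nu_i$ be the measure of the layer with $i$ ones. The moves to layer $i+1$ have $Q$-mass at least $\nu_i/d$, and $V\le d\nu_i$ on both layers. Averaging $h$ over layers and adding resistances in series gives $\mathcal R=O(d^3)$. If (1) used lower tails alone, $h=\mathbf 1_{B^c}$ would give a resistance of at least $2^{d-1}$.

### 4.2 Comparison with Softmin

Let $\Omega$ be finite, with $\nu(x)\ge2^{-m}$ for all $x$. An energy $U:\mathbb R^\ell\to\mathbb R$ defines a *Metropolized swarm* of $\ell$ particles. At each step one uniformly chosen particle proposes a move from $P$, which is accepted by the Metropolis rule for

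$$\Pi\propto e^{-U(f(x_1),\dots,f(x_\ell))}\,\nu^{\otimes\ell}.$$

Softmin with noise $\sigma$ has $U=\ell J_\beta/\sigma$, where $J_\beta(\mathbf r)=\sum_ir_ie^{-\beta r_i}/\sum_ie^{-\beta r_i}$. For $A$ disjoint from $B$, a particle *begins a passage* from $A$ to $B$ if it is in $A$ and its next visit to $A\cup B$ is in $B$.

**Proposition 4.4** (Equilibrium passage rate)**.** *There is a set $A\subseteq B^c$ with $\nu(A)\ge1-2/\mathcal R$ such that the following holds. For every $\ell$ and every $U$ that is quasi-concave in each variable separately, the stationary swarm begins at most $4/\mathcal R$ passages from $A$ to $B$ per step in expectation. This applies to Softmin for all $\ell,\beta,\sigma$.*

It also applies to every energy that is nondecreasing in each value, such as independent chains at any temperatures and the infinite-swapping limit of parallel tempering. For $b$-bit values, Algorithm 1 thus costs at most $\widetilde O(m^4b)$ times the mean interval between passages of the best such swarm, even one tuned with full knowledge of $f$. The proposition is a dynamical, many-particle form of the domination observed by Hesselbo & Stinchcombe (1995).

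### 4.3 A converse for all local algorithms

A *local algorithm* generates states one at a time. Each is drawn from $\nu$, or from $P(x,\cdot)$ for a previously generated $x$ of its choice. It may know the entire landscape and use unlimited memory and computation. It succeeds if it generates a state in $B$. The class contains Algorithm 1, Metropolis annealing with any adaptive schedule, and population methods that clone and discard particles.

Such an algorithm can exploit features unrelated to the guidance that values provide. In the spirit of semirandom models (Blum & Spencer, 1995), we let an adversary disturb those features.

**Definition 4.5** (Disguise)**.** A *disguise* of a landscape has the same $B$ and $m$, and is obtained in two steps.

1. **Decoys.** Add new states, with values and a measure $\nu_\dagger$ such that $\nu_\dagger\{\pm f\le e\}\le4\,(2^{-m}\vee\nu\{\pm f\le e\})$ for both signs and all $e$. Let $\nu'$ be the normalization of $\nu+\nu_\dagger$. Let $P$ fix the decoys, and extend $V$ to them by (1), using the original $\nu$.
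2. **Stirring.** Choose a $\nu'$-reversible Markov kernel $S$ that preserves $B$ and its complement and changes $V$ by at most a factor $2$. The new proposal is $P'=SPS$.

**Theorem 4.6** (Resistance and robust complexity)**.**

1. ***(Stability.)*** *Every disguise has resistance at most $10\mathcal R$.*
2. ***(Lower bound.)*** *Suppose $\Omega$ is finite and every nonzero $P(x,y)$ with $x\ne y$ is at least $p$. There is a disguise on which every local algorithm generating $t$ states succeeds with probability at most $5t\,(m^2/(p\mathcal R))^{1/3}$.*
3. ***(General spaces.)*** *Suppose instead that $V(y)\le\Gamma V(x)$ for $Q$-almost every $(x,y)$ with $x\notin B$, where $\Gamma\ge1$. Then the same holds with the bound $3t\,(m\Gamma/\mathcal R)^{1/2}$.*

Let $T^\star$ be the least budget such that every disguise is solved with probability at least $1/2$ by some local algorithm, which may be tailored to that disguise.

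**Corollary 4.7** (Characterization on the hypercube)**.** *For every objective and nonempty target in $\{0,1\}^d$, with the uniform measure, single-bit flips and $m=d$,*

$$\frac{\mathcal R^{1/3}}{10d}\le T^\star\le O\big(d^5\mathcal R^2\log^2(2d\mathcal R)\big).$$

*Moreover, Algorithm 1 with doubling solves every disguise within $\mathrm{poly}(d,T^\star)$ evaluations with probability at least $1/2$, knowing only $d$.*

*Proof.* The lower bound is Theorem 4.6(2) with $p=1/d$. The upper bound follows from Theorems 4.6(1) and 3.3(1). Substituting $\mathcal R\le(10dT^\star)^3$ gives the last claim. □

## 5 CONCLUSION

Interaction through values can remove barrier heights from the cost of global optimization entirely. What remains is the volumetric resistance, which measures how narrow the routes to the target are relative to the tails they pass through. One comparison-based swarm runs in time polynomial in this quantity and in $m$ on every landscape. On the hypercube, no local algorithm that withstands decoys and stirring does more than polynomially better.

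### 5.1 Limitations and future work

Algorithm 1 uses Metropolis moves and remembers values between rounds, so Theorem 3.3 is not a guarantee for the Softmin diffusion itself. Proposition 4.4 concerns equilibrium, and Theorem 4.6 concerns disguises. On an undisguised landscape of large resistance, a fast quench may still succeed, as may a method that recombines positions. The exponents are not sharp. In particular, we do not know whether comparisons alone allow a bound linear in $\mathcal R$. We report no numerical experiments.

## REFERENCES

A. Agazzi, V. Carlei, M. Romito, and S. Saviozzi. Global optimization via Softmin energy minimization. arXiv:2509.17815, 2025.

D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.

Anonymous. Global optimization via Softmin energy minimization. Submission to ICLR 2027, 2026.

M. Bebendorf. A note on the Poincaré inequality for convex domains. *Zeitschrift für Analysis und ihre Anwendungen*, 22, 2003.

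A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9, 1992.

A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms*, 19, 1995.

A. Bovier and F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

B. J. Brewer, L. B. Pártay, and G. Csányi. Diffusive nested sampling. *Statistics and Computing*, 21, 2011.

O. Catoni. The energy transformation method for the Metropolis algorithm compared with simulated annealing. *Probability Theory and Related Fields*, 110, 1998.

T. Dimitriou and R. Impagliazzo. Towards an analysis of local optimization algorithms. In *STOC*, 1996.

P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

R. Ge, H. Lee, and A. Risteski. Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. In *NeurIPS*, 2018.

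B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13, 1988.

B. Hesselbo and R. B. Stinchcombe. Monte Carlo simulation and global optimization without parameters. *Physical Review Letters*, 74, 1995.

I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: Exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.

H. Lee, M. Santana-Gijzen, and J. Weare. Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

L. E. Payne and H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis*, 5, 1960.

S. Trebst, D. A. Huse, and M. Troyer. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. *Physical Review E*, 70, 2004.

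D. B. Woodard, S. C. Schmidler, and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Annals of Applied Probability*, 19, 2009.

Z. B. Zabinsky and R. L. Smith. Pure adaptive search in global optimization. *Mathematical Programming*, 53, 1992.

Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In *COLT*, 2017.

## A TECHNICAL PROOFS

### A.1 Proofs of Section 2

*Proof of Lemma 2.1.* Replacing $w$ by $w^C$ changes nothing until $C$ is seen, and makes the particle enter $C$ at that moment. We may therefore assume $w=w^C$.

Let $M$ be the Metropolis kernel for $w\nu$. It is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(w\nu)$, and $\mathcal E_w(u)=\langle u,u-Mu\rangle$. On functions vanishing on $C$, one step of the particle, killed at death or on entering $C$, acts by

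$$Gu=\mathbf 1_{C^c}\Big(\tfrac12Mu+\tfrac12(1-1/w)u\Big).$$

This operator is self-adjoint, preserves positivity, and has supremum norm at most $1-2^{-m-1}$. The function

$$h=\sum_{t\ge0}G^t\Big(\frac{\mathbf 1_{C^c}}{2w}\Big)$$

is the probability of dying before seeing $C$. Hence $0\le h\le1$, and the particle sees $C$ with probability $\int(1-h)\,\mathrm d\nu$.

On $C^c$, the equation $h-Gh=1/(2w)$ reads $w(h-Mh)=1-h$. So every bounded $u$ vanishing on $C$ satisfies

$$\langle u,h-Mh\rangle=\int(1-h)u\,\mathrm d\nu.$$

This is the first-order condition for the convex functional $\mathcal D_w$, so $h$ is a minimizer. Taking $u=h$ gives

$$\mathcal D_w(h)=\int\big((1-h)^2+(1-h)h\big)\,\mathrm d\nu=\int(1-h)\,\mathrm d\nu.$$

For Part 2 we may assume $W\subseteq C^c$. By self-adjointness, the expected number of steps is

$$\Big\langle\frac{\mathbf 1_{C^c}}w,\sum_{t\ge0}G^t\mathbf 1_W\Big\rangle=2\langle h,\mathbf 1_W\rangle\le2\int_Ww\,\mathrm d\nu.\qquad\square$$

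### A.2 Proofs of Section 3

*Proof of Lemma 3.1.* Define $w_*$ off $B$ by (3) with "safe" in place of "open", and let $w_*=2^m$ on $B$. We first check that $w_*\ge1/(2V)$. This is clear on $B$ and where $V>1/2$. Otherwise $2^{-j-1}<V(x)\le2^{-j}$ for some $1\le j\le m$. One of the two tails at $f(x)$ then has measure at most $2^{-j}$, so $w_*(x)\ge2^j$. Consequently

$$\mathcal D_{w_*}(h)\ge\frac1{2R}\qquad\text{for every bounded }h\text{ vanishing on }B.\tag{6}$$

Let $C$ be the union of $B$ and the fresh states, and let $X=\{w^C<w_*\}$, a subset of $C^c$. Let $I_a$ be the set of values above $e_a$ that are safe but not fresh for $a$. It is empty or an interval with left endpoint $e_a$. By (5) and continuity of measure, $\nu\{f_a\in I_a\}\le\delta/c_a$.

If $x\in X$, there is a gate $a$ with $w_*(x)=c_a$ for which $f_a(x)$ is safe. This value is closed, because $w(x)<c_a$. It therefore exceeds $e_a$, which is open or $-\infty$. It is not fresh, because $x\notin C$. Thus $f_a(x)\in I_a$, and

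$$\int_Xw_*\,\mathrm d\nu\le\sum_ac_a\,\nu\{f_a\in I_a\}\le k\delta=\frac1{4R}.$$

Let $h$ be the minimizer of Lemma 2.1 for $w$ and $C$. Since $0\le h\le1$ and $Q$ is symmetric, pairs with an endpoint in $X$ contribute at most $\int_Xw_*\,\mathrm d\nu$ to $\mathcal E_{w_*}(h)$. For all other pairs, $w^C\ge w_*$ at both endpoints. By (6),

$$\mathbb P(\text{the particle sees }C)=\mathcal D_{w^C}(h)\ge\mathcal D_{w_*}(h)-\frac1{4R}\ge\frac1{4R}.\qquad\square$$

*Proof of Lemma 3.2.* In a wrong overflow the chosen position belongs to

$$W=\{w=1\}\cup\bigcup_a\{x:w(x)=c_a,\ f_a(x)\text{ is safe for }a\}.$$

By (4), $\int_Ww\,\mathrm d\nu\le1+k$. By Lemma 2.1(2), the expected total number of steps started in $W$ by particles that have not seen $B$ is at most $2n(k+1)$. Each step of an overflowing round is chosen with probability $1/T$. The probability in question is therefore at most $2n(k+1)/T=1/(40k)$. □

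*Proof of Theorem 3.3. Part 1.* Start all records at $-\infty$. After an extinction in which a fresh state was seen, choose one such state $y$ and a gate $a$ for which $f_a(y)$ is fresh, and set $e_a=f_a(y)$.

Let $N=\lceil40k^3R\log_2(8T)\rceil$, and suppose $B$ is not seen in the first $N$ rounds. These rounds split into five types:

- $N_{\rm f}$ extinctions in which a fresh state is seen;
- $N_{\rm c}$ other extinctions, in which some finite record is closed;
- $N_{\rm u}$ remaining extinctions, which we call *unlucky*;
- $N_{\rm w}$ wrong overflows;
- $N_{\rm o}$ other overflows.

*Step 1: volume.* Each change of $e_a$ raises $c_a\nu\{f_a\le e_a\}$ by more than $\delta$, and this quantity stays in $[0,1]$. Hence

$$N_{\rm f}\le k/\delta=4k^2R.\tag{7}$$

*Step 2: mass of the records.* Consider the potential

$$\Psi=\sum_{a:\,e_a>-\infty}\max\Big(0,\ \log_2\frac2{\mu_a(\{e_a\})}\Big),$$

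which is nonnegative and initially zero.

A new record has just received mass $1/(2T)$, so it raises $\Psi$ by at most $\log_2(4T)$. Apart from this, extinctions only increase masses and cannot raise any term. A closed record has mass less than $1$, so its term exceeds $1$, and an extinction that keeps this record lowers the term by at least $1$.

A wrong overflow changes at most one gate and raises $\Psi$ by at most $1$. Any other overflow halves only unsafe values and leaves $\Psi$ unchanged. Therefore

$$N_{\rm c}\le N_{\rm f}\log_2(4T)+N_{\rm w}.\tag{8}$$

*Step 3: total mass.* An extinction adds at most $2$ to the mass of each gate: less than $1$ by doubling, and at most $(n+T)/(2T)\le1$ in new atoms. An overflow that is not wrong halves a half-line of mass at least $1$, and so removes at least $1/2$. Wrong overflows add nothing. Since the total mass starts at zero and stays nonnegative,

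$$N_{\rm o}\le4k\,(N_{\rm f}+N_{\rm c}+N_{\rm u}).\tag{9}$$

*Step 4: counting rounds.* Combining (7)–(9) and using $4k+2\le5k$,

$$N\le N_{\rm w}+(4k+1)(N_{\rm f}+N_{\rm c}+N_{\rm u})\le5k\big(N_{\rm f}\log_2(8T)+N_{\rm w}+N_{\rm u}\big)\le\frac N2+5k\,(N_{\rm w}+N_{\rm u}).$$

Failure thus forces $N_{\rm w}+N_{\rm u}\ge N/(10k)$.

By Lemma 3.1, given the past, a round misses $B$ and is unlucky with probability at most $e^{-n/(4R)}\le1/(40k)$. Together with Lemma 3.2, the expected number of rounds among the first $N$ that miss $B$ and are wrong or unlucky is at most $N/(20k)$. Markov's inequality bounds the failure probability by $1/2$. The number of evaluations is at most $2TN$, and $T=O(m^2R\log(2m))$.

*Part 2.* Let $e_a$ be the largest safe value among the possible values of $f_a$, or $-\infty$ if there is none. Then no state is fresh, the records never change, and $N_{\rm f}=0$. Initially $\Psi\le k(b+1)$ and the total mass is $k$. Steps 2 and 3 give

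$$N_{\rm c}\le k(b+1)+N_{\rm w},\qquad N_{\rm o}\le2k+4k(N_{\rm c}+N_{\rm u}).$$

Hence $N\le5k^2(b+2)+5k(N_{\rm w}+N_{\rm u})$. For $N=10k^2(b+2)$, failure again forces $N_{\rm w}+N_{\rm u}\ge N/(10k)$, and we conclude as in Step 4. □

### A.3 Proofs of Section 4

Throughout this subsection, $\mathcal E=\mathcal E_{1/V}$ and $\mathcal D=\mathcal D_{1/V}$. Lemma 2.1 with $w=1/V$ and $C=B$ provides a function $h_*:\Omega\to[0,1]$ that vanishes on $B$ and satisfies

$$\int(1-h_*)\,\mathrm d\nu=\frac1{\mathcal R},\qquad\mathcal E(h_*)\le\frac1{\mathcal R}.\tag{10}$$

*Proof of Proposition 4.1.* Let $\zeta=\nu(\Omega_0)\ge\theta$. The restricted landscape has measure $\nu/\zeta\le\nu/\theta$, edge measure $Q/\zeta$ off the diagonal, and tail volume $V_0\ge\theta V/\zeta$. Its functional (2), evaluated at the restriction of any admissible $h$, is therefore at most $\mathcal D(h)/\theta$. □

*Proof of Proposition 4.2.* We use the inequality of Payne & Weinberger (1960; see also Bebendorf, 2003). It states that on a convex body of diameter $D$, a $C^1$ function $g$ with mean $u$ satisfies $\int(g-u)^2\le(D/\pi)^2\int\|\nabla g\|^2$.

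Let $h$ be bounded and vanish on $B$. For $z\in K_i':=K_i+[-\eta,\eta]^d$, let $g(z)$ and $s(z)$ be the mean and variance of $h(z+Z)$. We have $s(z)=\frac12\mathbb E(h(z+Z)-h(z+Z'))^2$, and $\int\varphi(x-z)\varphi(y-z)\,\mathrm dz$ is the proposal density. Since $V\le v_i$ on $K_i^+$,

$$\int_{K_i'}s\le\frac12\int_{K_i^+\times K_i^+}(h(x)-h(y))^2\,Q(\mathrm dx,\mathrm dy)\le v_i\,\mathcal E(h).$$

Next, $\nabla g(z)=-\mathbb E[h(z+Z)\nabla\log\varphi(Z)]$. The vector $\nabla\log\varphi(Z)$ has mean zero and covariance $(\pi/\eta)^2I$, so Cauchy–Schwarz gives $\|\nabla g\|^2\le(\pi/\eta)^2s$.

Let $u_i$ be the mean of $g$ on $K_i'$, a body of diameter at most $\sqrt d$. For $x\in K_i$ we have $\int_{K_i'}\varphi(x-z)\,\mathrm dz=1$. Therefore

$$\int_{K_i}(h-u_i)^2\le\int_{K_i'}\big(s+(g-u_i)^2\big)\le(1+d/\eta^2)\,v_i\,\mathcal E(h).$$

Put $\alpha^2=(1+d/\eta^2)\mathcal D(h)/\theta$. The triangle inequality in $L^2(K_{i-1}\cap K_i)$ gives $|u_i-u_{i-1}|\le2\alpha$. In $L^2(K_0)$ it gives $|1-u_0|\le2\alpha$. Finally $|u_r|\le\alpha$, because $h=0$ on $K_r$ and $\nu(K_r)\ge\theta v_r$. Summing yields $1\le(2r+3)\alpha$, which is the claim. □

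*Proof of Proposition 4.4.* Take $A=\{h_*\ge1/2\}$. By (10), $\nu(A^c)\le2/\mathcal R$.

Fix a particle $i$ and condition on the others. Under $\Pi$, its density with respect to $\nu$ is $\rho\propto e^{-\phi\circ f}$ with $\phi$ quasi-concave. At any value, $\phi$ cannot be exceeded both somewhere to the left and somewhere to the right. So $\rho\ge\rho(x)$ on one entire tail at $f(x)$. Both tails have measure at least $2^{-m}$ and $\int\rho\,\mathrm d\nu=1$, which gives $\rho(x)\le1/V(x)$.

We now use the Dirichlet principle (Bovier & den Hollander, 2015, Chapter 7), applied to each communicating class. For a finite reversible chain and two disjoint sets, consider the stationary probability of being in the first set and next visiting their union in the second. It equals the minimum of the Dirichlet form over functions equal to $1$ on the first set and $0$ on the second.

Apply this to $\{x_i\in A\}$ and $\{x_i\in B\}$, with the test function $1\wedge2h_*(x_i)$. Particle $i$ is selected with probability $1/\ell$, and its conditional edge measure off the diagonal is $(\rho(x)\wedge\rho(y))Q(x,y)$. The Dirichlet form is therefore at most $4\mathcal E(h_*)/\ell$. Summing over $i$ and using (10) gives the bound.

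For Softmin with $\ell\ge2$, let $\bar J$ be the Softmin energy of the other particles and let $c=\sum_{j\ne i}e^{-\beta r_j}$. Then

$$J_\beta=\bar J+\frac{r_i-\bar J}{1+ce^{\beta r_i}}.$$

Its derivative in $r_i$ has the sign of the decreasing function $e^{-\beta r_i}+c\,(1-\beta(r_i-\bar J))$, as in Lemma 3.3 of Anonymous (2026). So $J_\beta$ is quasi-concave in $r_i$. For $\ell=1$ it is linear. □

*Proof of Theorem 4.6. Part 1.* The total mass $\zeta$ of $\nu+\nu_\dagger$ lies in $[1,5]$. By the decoy condition, the tail volume $V'$ of the disguise satisfies $V'\le5V/\zeta$.

Draw $(X,Y)$ from $\nu'(\mathrm dx)P(x,\mathrm dy)$, and then independently draw $X'\sim S(X,\cdot)$ and $Y'\sim S(Y,\cdot)$. By reversibility of $S$, the law of $(X',Y')$ is the edge measure of $P'$. Moreover,

$$V'(X')\vee V'(Y')\le\frac{10}\zeta\,\big(V(X)\vee V(Y)\big).$$

Let $h$ be bounded and vanish on $B$. Then $g=Sh$ also vanishes on $B$. Apply Jensen's inequality given $(X,Y)$ and discard the decoys. This gives

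$$\frac12\,\mathbb E\frac{(h(X')-h(Y'))^2}{V'(X')\vee V'(Y')}\ge\frac{\mathcal E(g)}{10},\qquad\int(1-h)^2\,\mathrm d\nu'\ge\int(1-g)^2\,\mathrm d\nu'\ge\frac15\int(1-g)^2\,\mathrm d\nu.$$

The functional of the disguise at $h$ is thus at least $\mathcal D(g)/10\ge1/(10\mathcal R)$.

*Parts 2 and 3.* For $A\subseteq B^c$ define

$$\Phi(A)=\nu(A^c)+\int_{A\times A^c}\frac{Q(\mathrm dx,\mathrm dy)}{V(x)}.$$

*Step 1: a set with small $\Phi$ gives a hard disguise.* For $0\le j\le m$, let $\Omega_j=\{x\notin B:2^{-j-1}<V(x)\le2^{-j}\}$. For each nonempty $\Omega_j$, add one decoy of mass $2^{-j}$ with the value of some state of $\Omega_j$.

A decoy in the tail $\{\pm f\le e\}$ has mass less than $2(2^{-m}\vee\nu\{\pm f\le e\})$. The masses are distinct powers of two, so their sum is at most twice the largest, and the decoy condition holds.

Let $A_j$ consist of $A\cap\Omega_j$ and the $j$-th decoy. Let $S$ resample from $\nu'$ conditioned on $A_j$ when started in $A_j$, and fix all other states. This kernel satisfies Definition 4.5.

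The set $A'=\bigcup_jA_j$ is disjoint from $B$. A draw from $\nu'$ misses $A'$ with probability at most $\nu(A^c)$. From any state of $A_j$, a draw from $P'$ leaves $A'$ with probability

$$\frac{Q\big((A\cap\Omega_j)\times A^c\big)}{\nu(A\cap\Omega_j)+2^{-j}}\le2^jQ\big((A\cap\Omega_j)\times A^c\big)\le\Phi(A).$$

As long as all generated states lie in $A'$, the next one leaves it with conditional probability at most $\Phi(A)$, whatever the algorithm chooses. The success probability is therefore at most $t\,\Phi(A)$.

*Step 2: finding the set.* We use the level-set argument behind Cheeger's inequality. Since $\nu\{x\notin B:V(x)\le v\}\le2v$ and $V\ge2^{-m}$,

$$\int_{B^c}\frac{\mathrm d\nu}V\le2+\int_2^{2^m}\frac{2\,\mathrm du}u\le2m.\tag{11}$$

For $\Gamma\ge1$, call a pair $(x,y)$ with $x\notin B$ *steep* if $V(y)>\Gamma V(x)$. Let $\Phi_0$ be $\Phi$ with the steep pairs omitted. Then

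$$\int_0^1\Phi_0(\{h_*>u\})\,\mathrm du=\int(1-h_*)\,\mathrm d\nu+\int_{x\notin B,\ \text{not steep}}\frac{(h_*(x)-h_*(y))_+}{V(x)}\,Q(\mathrm dx,\mathrm dy).$$

On these pairs $1/V(x)\le\Gamma/(V(x)\vee V(y))$. By Cauchy–Schwarz, (11) and the symmetry of $Q$, the last integral is at most $(2m\Gamma\,\mathcal E(h_*))^{1/2}$. By (10), some set $A_*=\{h_*>u\}\subseteq B^c$ satisfies

$$\Phi_0(A_*)\le\frac1{\mathcal R}+\Big(\frac{2m\Gamma}{\mathcal R}\Big)^{1/2}.\tag{12}$$

In Part 3 the steep pairs form a null set. So $\Phi(A_*)\le3(m\Gamma/\mathcal R)^{1/2}$, and Step 1 finishes the proof.

*Step 3: steep pairs on a finite space.* Let $H$ be the set of endpoints $y$ of steep pairs with $Q(x,y)>0$. It is disjoint from $B$, where $V$ is minimal. For such a pair, $Q(x,y)=\nu(y)P(y,x)\ge p\,\nu(y)$. By (11),

$$\sum_{y\in H}\frac{\nu(y)}{V(y)}\le\frac1{p\Gamma}\sum_{x\notin B}\sum_y\frac{Q(x,y)}{V(x)}\le\frac{2m}{p\Gamma}.$$

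Take $A=A_*\cup H$. A pair of positive $Q$-mass that leaves $A$ either starts in $H$, or leaves $A_*$ and is not steep. By (12),

$$\Phi(A)\le\frac1{\mathcal R}+\Big(\frac{2m\Gamma}{\mathcal R}\Big)^{1/2}+\frac{2m}{p\Gamma}.$$

Choose $\Gamma=(2m\mathcal R/p^2)^{1/3}\ge1$. Each of the three terms is then at most $(4m^2/(p\mathcal R))^{1/3}$. Since $3\cdot4^{1/3}<5$, Step 1 gives Part 2. □
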